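\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{An elementary proof of the limit theorem for change point detection by the method of moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Negri and Nishiyama on the null distribution of the change point test based on the method of moments. The only limit theorems used are the law of large numbers and the ordinary central limit theorem. No expansion of the estimator is needed, and Donsker's theorem is replaced by an inequality obtained by reversing the order of the data after a first passage time. The consistency of the test and of the change point estimator are also derived.
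\end{abstract}

\section{Introduction}

A basic question about observations ordered in time is whether their distribution stays the same throughout the sample. Tests based on cumulative sums (CUSUM) go back to Page \cite{Page}; for the asymptotic theory see Cs\"org\H{o} and Horv\'ath \cite{CH}. In parametric models, Horv\'ath and Parzen \cite{HP} cumulate the scores evaluated at the maximum likelihood estimator, and Negri and Nishiyama \cite{NN17} do the same with general estimating functions. In \cite{NN20} the latter authors study the statistic
\[
\T_n=n\sup_{u\in[0,1]}\BZ_n(u,\hat\theta_n)^\top\widehat\Sigma_n^{-1}\BZ_n(u,\hat\theta_n),
\]
where $\hat\theta_n$ is the method of moments estimator, $\BZ_n$ is the partial sum process of its estimating equation and $\widehat\Sigma_n$ is a sample covariance matrix. Their main result \cite[Theorem 4.5]{NN20} says that, if there is no change and second moments are finite,
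\begin{equation}\label{main}
\T_n\to^d\sup_{u\in[0,1]}\|B^\circ(u)\|^2,
\end{equation}
where $B^\circ$ is a vector of independent Brownian bridges. (The square is omitted there by a misprint.)

Our purpose is to prove \eqref{main} by elementary means. To see what can be saved, let us recall the known arguments. The proof in \cite{NN20} combines the asymptotic linearity of $\hat\theta_n$, a Taylor expansion of $\BZ_n$, Donsker's theorem and the continuous mapping theorem in the Skorohod space. The first two ingredients can be dropped, because $\T_n$ is exactly a CUSUM statistic for the mean of transformed data. Reductions of this kind are well known, see Cho and Kirch \cite[Section 4.1]{CK}, and so is the limit of the multivariate CUSUM process, see Horv\'ath \emph{et al.} \cite{HKS}. This reduction followed by Donsker's theorem is the simplest earlier route that we know. It leaves to Donsker's theorem the real difficulty, which is the passage from finitely many values of $u$ to the supremum. The short proofs of related results by Marckert \cite{Mar} and Parczewski \cite{Par} also rest on Donsker's theorem or on a tightness criterion.

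Here that passage is made by one inequality, Lemma \ref{key}, which is proved in a few lines from the invariance of the law of the sample under permutations. It bounds the error made by restricting a maximum to a grid of $m$ cells by the fluctuation in a \emph{single} cell. The saving of the factor $m$ is what makes Kolmogorov's inequality sufficient. No topology on a space of functions, tightness, truncation or coupling is involved.

The lemma draws on two earlier ideas. The comparison with a grid through a first passage time is due to Erd\H{o}s and Kac \cite{EK}. Their argument uses the independence of the increments that follow the passage, which fails for a CUSUM process because every term contains the mean of the whole sample. The second idea is that exchangeable increments have the same law after a stopping time as at the origin. Combined with the tightness criterion of Aldous \cite{Ald}, it yields functional limit theorems for exchangeable sums, see Kallenberg \cite[Chapters 11 and 16]{Kal}; for earlier theorems of this type see Ros\'en \cite{Ros} and Billingsley \cite[Theorem 24.1]{Bil}. Our contribution is to use this symmetry directly in the argument of Erd\H{o}s and Kac, so that no functional limit theorem is needed.

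Section \ref{notation} lists the notation and the tools, and Section \ref{mme} recalls the estimator. The proof of \eqref{main} is in Subsection \ref{null}. Subsections \ref{alt} and \ref{est} treat the two consistency theorems of \cite{NN20}. Section \ref{examples} contains two examples.

\section{Notation}\label{notation}

Vectors are columns in $\BR^d$, matrices are $d\times d$, and $I$ is the identity matrix. We write $\|\cdot\|$ for the Euclidean norm of a vector or of a matrix, and $[t]$ for the integer part of $t$. Convergence in probability and in distribution are written $\to^P$ and $\to^d$. Let $B$ be a standard Brownian motion in $\BR^d$ and $B^\circ(u)=B(u)-uB(1)$.

We use the law of large numbers, the central limit theorem for i.i.d.\ vectors with finite second moments, and the usual rules for convergence in distribution in finite dimension. We also use Kolmogorov's inequality: if $S_1,\dots,S_N$ are the partial sums of independent, centered, square integrable random vectors, then
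\begin{equation}\label{kolm}
P\Big(\max_{k\le N}\|S_k\|>a\Big)\le \frac{E\|S_N\|^2}{a^2},\qquad a>0.
\end{equation}
The proof is the same as for scalars. If $A_k$ is the event that $k$ is the first index with $\|S_k\|>a$, then independence gives $E[\|S_N\|^21_{A_k}]\ge E[\|S_k\|^21_{A_k}]\ge a^2P(A_k)$, and one sums over $k$.

\section{Method of moments estimator}\label{mme}

Consider distributions $P_\theta$, $\theta\in\Theta\subset\BR^d$, on a measurable space $\mathcal X$, and a measurable map $\psi:\mathcal X\to\BR^d$. Denote by $e(\theta)$ and $\Sigma(\theta)$ the mean and the covariance matrix of $\psi(X)$ when $X$ has law $P_\theta$. Given observations $X_1,\dots,X_n$, the method of moments estimator $\hat\theta_n$ is a solution of
\begin{equation}\label{moment}
e(\hat\theta_n)=\bar\psi_n,\qquad\text{where }\ \bar\psi_n=\frac1n\sum_{i=1}^n\psi(X_i).
\end{equation}
The covariance matrix is estimated by
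\begin{equation}\label{cov}
\begin{split}
\widehat\Sigma_n&=\frac1n\sum_{i=1}^n\big(\psi(X_i)-e(\hat\theta_n)\big)\big(\psi(X_i)-e(\hat\theta_n)\big)^\top\\
&=\frac1n\sum_{i=1}^n\psi(X_i)\psi(X_i)^\top-\bar\psi_n\bar\psi_n^\top .
\end{split}
\end{equation}
The estimator will appear only through $e(\hat\theta_n)$. In order that all statistics be defined for every sample, we read $e(\hat\theta_n)$ as $\bar\psi_n$ if \eqref{moment} has no solution, and $\widehat\Sigma_n^{-1}$ as zero if $\widehat\Sigma_n$ is singular. Our statistics then agree with those of \cite{NN20} whenever the latter are defined.

\section{Change point problem}

Let $X_1,\dots,X_n$ be independent. The hypothesis to be tested is
\begin{center}
$H_0$: \emph{all the observations have the same law $P_{\theta_0}$.}
\end{center}
The partial sum process is $\BZ_n(u,\theta)=n^{-1}\sum_{i\le[un]}(\psi(X_i)-e(\theta))$, and the test rejects for large values of
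\[
\T_n=\sup_{u\in[0,1]}\T_n(u),\qquad
\T_n(u)=n\,\BZ_n(u,\hat\theta_n)^\top\widehat\Sigma_n^{-1}\BZ_n(u,\hat\theta_n)\ge0 .
\]
By \eqref{moment} we have the exact identity
\begin{equation}\label{cusum}
\BZ_n(u,\hat\theta_n)=\frac1n\sum_{i=1}^{[un]}\big(\psi(X_i)-\bar\psi_n\big).
\end{equation}

\subsection{Asymptotic properties under the null hypothesis}\label{null}

The main theorem needs one preliminary result. Under $H_0$ the terms $\psi(X_i)-\bar\psi_n$, $1\le i\le n$, are dependent, but they are \emph{exchangeable}: their joint law is invariant under permutations. The lemma uses only this property.

\begin{lemma}\label{key}
Let $\xi_1,\dots,\xi_n$ be exchangeable random vectors, and let $C_0=0$ and $C_k=\xi_1+\dots+\xi_k$. For an integer $m\ge1$ put
\[
M_n=\max_{0\le k\le n}\|C_k\|,\qquad M_{n,m}=\max_{0\le j\le m}\|C_{[jn/m]}\| .
\]
Then, for all $x\ge0$ and $\eps>0$,
\[
P(M_n>x)\le P(M_{n,m}\ge x-\eps)+P\Big(\max_{0\le h\le n/m}\|C_h\|>\eps\Big).
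\]
\end{lemma}

\begin{proof}
For $1\le k\le n$, let $A_k$ be the event that $k$ is the first index with $\|C_k\|>x$. Let $k+h_k$ be the first grid point $[jn/m]$ that is at least $k$, so that $0\le h_k\le n/m$. If $A_k$ occurs and $M_{n,m}<x-\eps$, then $\|C_{k+h_k}-C_k\|>\eps$.

Reverse the order of $\xi_{k+1},\dots,\xi_n$. This preserves the joint law, leaves $A_k$ unchanged and turns $C_{k+h_k}-C_k$ into $C_n-C_{n-h_k}$. Since the $A_k$ are disjoint,
\begin{align*}
P(M_n>x,\ M_{n,m}<x-\eps)
&\le\sum_{k=1}^nP\big(A_k,\ \|C_{k+h_k}-C_k\|>\eps\big)\\
&=\sum_{k=1}^nP\big(A_k,\ \|C_n-C_{n-h_k}\|>\eps\big)\\
&\le P\Big(\max_{0\le h\le n/m}\|C_n-C_{n-h}\|>\eps\Big).
\end{align*}
Finally, reversing the whole sequence turns each $C_n-C_{n-h}$ into $C_h$.
\end{proof}

\begin{theorem}\label{thm}
Assume $H_0$, with $E_{\theta_0}\|\psi(X)\|^2<\infty$ and $\Sigma(\theta_0)$ invertible. Then
\[
\T_n\to^d\sup_{u\in[0,1]}\|B(u)-uB(1)\|^2 .
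\]
\end{theorem}

\begin{proof}
Write $\Sigma=\Sigma(\theta_0)$ and
\[
S_k=\sum_{i=1}^k\Sigma^{-1/2}\big(\psi(X_i)-e(\theta_0)\big),\qquad
C_k=\frac1{\sqrt n}\Big(S_k-\frac knS_n\Big).
\]
The increments of $(C_k)_{0\le k\le n}$ are exchangeable; define $M_n$ and $M_{n,m}$ as in Lemma \ref{key}. By \eqref{cusum}, $\T_n=\max_kC_k^\top Q_nC_k$ with $Q_n=\Sigma^{1/2}\widehat\Sigma_n^{-1}\Sigma^{1/2}$, so that $|\T_n-M_n^2|\le\|Q_n-I\|M_n^2$. By \eqref{cov} and the law of large numbers, $Q_n\to^PI$. It is therefore enough to show that
\[
M_n\to^dK:=\sup_{u\in[0,1]}\|B^\circ(u)\| .
\]

Fix $m$. The $m$ vectors $n^{-1/2}(S_{[jn/m]}-S_{[(j-1)n/m]})$ are independent, and each converges in distribution to $N(0,I/m)$ by the central limit theorem. Thus they converge jointly to the increments $B(j/m)-B((j-1)/m)$, and
\[
M_{n,m}\to^dK_m:=\max_{0\le j\le m}\|B^\circ(j/m)\| .
\]
Note that $K_m\le K$, and that $K_m\to K$ almost surely because $B^\circ$ is continuous.

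For $h\le n/m$ we have $\sqrt n\,\|C_h\|\le\|S_h\|+\|S_n\|/m$. Since $E\|S_k\|^2=kd$, inequality \eqref{kolm} applied to each of these two terms gives
\[
P\Big(\max_{0\le h\le n/m}\|C_h\|>\eps\Big)\le\frac{4d}{m\eps^2}+\frac{4d}{m^2\eps^2}\le\frac{8d}{m\eps^2}.
\]
From $M_{n,m}\le M_n$ and Lemma \ref{key} we obtain, for $x\ge0$ and $\eps>0$,
\begin{align*}
P(K_m>x)&\le\liminf_{n\to\infty}P(M_n>x)\\
&\le\limsup_{n\to\infty}P(M_n>x)\le P(K\ge x-\eps)+\frac{8d}{m\eps^2}.
\end{align*}
Let $m\to\infty$ and then $\eps\downarrow0$. The outer terms tend to $P(K>x)$ and $P(K\ge x)$, which are equal at every continuity point of the distribution function of $K$.
\end{proof}

\begin{remark}
Theorem \ref{thm} contains Theorem 4.5 of \cite{NN20}, with the square restored. The moment condition is the same. The invertibility of $\Sigma(\theta_0)$ is implicit there: without it $\psi(X)$ lies almost surely in a hyperplane, so $\widehat\Sigma_n$ is almost surely singular for every $n$.

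The further hypothesis of \cite{NN20}, that $e$ has an invertible derivative at $\theta_0$, has not been used. It is relevant only to the existence of $\hat\theta_n$. Indeed, by the law of large numbers, \eqref{moment} is solvable with probability tending to one whenever $e(\theta_0)$ is interior to $e(\Theta)$. By the inverse function theorem this holds if $e$ is continuously differentiable near $\theta_0$ with invertible derivative. In that case the conventions of Section \ref{mme} concern events of vanishing probability, and any others give the same limit.
\end{remark}

\begin{remark}
A union bound over the $m$ cells would multiply the error $8d/(m\eps^2)$ by $m$ and make it useless. This is why the classical tightness proof of Donsker's theorem requires a sharper maximal inequality and a finer tail estimate in each cell, see \cite{Bil}. In Lemma \ref{key} only the cell of the first passage matters. Its position is random, but the reversal moves the relevant increments to a fixed place, the end of the sample.
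\end{remark}

\subsection{Asymptotic properties under the alternative}\label{alt}

Fix $u_*\in(0,1)$, put $k_*=[u_*n]$ and consider
\begin{center}
$H_1$: \emph{$X_i$ has law $P_{\theta_0}$ for $i\le k_*$ and law $P_{\theta_1}$ for $i>k_*$.}
\end{center}
In this subsection and the next we assume, as in \cite[Theorem 4.7]{NN20}, that $\psi(X)$ has finite second moments under both laws, that $\delta=e(\theta_0)-e(\theta_1)$ is not zero, and that $\Sigma_*=u_*\Sigma(\theta_0)+(1-u_*)\Sigma(\theta_1)$ is invertible. Put
\[
\Gamma=\Sigma_*+u_*(1-u_*)\delta\delta^\top,\qquad g(u)=\min(u,u_*)-uu_* .
\]

\begin{lemma}\label{drift}
Under $H_1$ we have $a_n:=\|\widehat\Sigma_n^{-1/2}\delta\|\to^P\|\Gamma^{-1/2}\delta\|>0$ and
\[
\rho_n:=\sup_{u\in[0,1]}\Big|\sqrt{\T_n(u)/n}-a_ng(u)\Big|=O_P(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
The law of large numbers, applied in \eqref{cov} to the two parts of the sample, gives $\widehat\Sigma_n\to^P\Gamma$ and hence the first claim. Let $W_k=\sum_{i\le k}(\psi(X_i)-E\psi(X_i))$. With $k=[un]$, identity \eqref{cusum} reads
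\[
\BZ_n(u,\hat\theta_n)=\frac1n\Big(W_k-\frac knW_n\Big)+\Big(\frac{\min(k,k_*)}n-\frac{kk_*}{n^2}\Big)\delta .
\]
By \eqref{kolm} the first term is $O_P(n^{-1/2})$ uniformly in $u$. The coefficient of $\delta$ differs from $g(u)$ by at most $2/n$. Multiplying by $\widehat\Sigma_n^{-1/2}=O_P(1)$ and taking norms gives the second claim.
\end{proof}

In \cite{NN20} the limit of $\widehat\Sigma_n$ under $H_1$ is given as $\Sigma_*$. The additional term in $\Gamma$ changes the constants, but not the two consistency statements.

\begin{theorem}
Under $H_1$,
\[
\T_n/n\to^Pu_*^2(1-u_*)^2\,\delta^\top\Gamma^{-1}\delta>0 .
\]
In particular $P(\T_n>c)\to1$ for every critical value $c$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{drift} and note that $\max_ug(u)=u_*(1-u_*)$.
\end{proof}

\subsection{Estimation of the change point}\label{est}

Let $\hat u_n$ be any measurable maximizer of the step function $u\mapsto\T_n(u)$.

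\begin{theorem}
Under $H_1$, $\hat u_n-u_*=O_P(n^{-1/2})$. In particular $\hat u_n\to^Pu_*$.
\end{theorem}

\begin{proof}
The function $g$ has slope $1-u_*$ to the left of $u_*$ and slope $-u_*$ to the right. Since $\T_n(\hat u_n)\ge\T_n(u_*)$,
\[
a_nu_*(1-u_*)\,|\hat u_n-u_*|\le a_n\big(g(u_*)-g(\hat u_n)\big)\le2\rho_n ,
\]
and Lemma \ref{drift} concludes the proof.
\end{proof}

\section{Examples}\label{examples}

Consider first the Gamma model studied in \cite{NN20}, with shape $\alpha$, rate $\lambda$ and $\psi(x)=(x,x^2)^\top$. All moments are finite. The matrix $\Sigma(\theta)$ is invertible, because a nonconstant polynomial of a variable with a density is not almost surely constant. The mean $\alpha/\lambda$ and the variance $\alpha/\lambda^2$ determine the parameter, so $\delta\ne0$ whenever $\theta_0\ne\theta_1$. Thus all three theorems apply.

Next let $P_\theta=N(\theta^3,1)$ with $\Theta=(-1,1)$, $\psi(x)=x$ and $\theta_0=0$. The derivative of $e$ vanishes at $\theta_0$. The estimator, which is the cube root of the sample mean, is of order $n^{-1/6}$, so the expansion used in \cite{NN20} is not available. Theorem \ref{thm} applies without change.

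\end{document}
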